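\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xstar}{X^\star}
\newcommand{\fstar}{f^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Sharp Bounds on the Distance of Subgradient Trajectories\\ to an Arbitrary Optimal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dwork et al.\ bounded the distance from a constant-step subgradient trajectory to the optimal set in terms of the Hausdorff distance between that set and a sublevel set. This bound can be infinite when the optimal set is unbounded. We first show that $k$ iterations move the iterate by only $o(\sqrt k)$. We use this to obtain a local Hausdorff bound that is finite at every iteration, is never larger than the global one, and is asymptotically attained. We then determine exactly which optimal sets guarantee that every trajectory stays at a bounded distance, and which guarantee an asymptotic radius that is independent of the initial point. Every problem in the plane has such a radius, and the radius vanishes with the step size. For each optimal set that does not guarantee confinement, the distance can tend to infinity and the general estimate $o(\sqrt k)$ cannot be improved. An explicit semialgebraic objective in three variables exhibits escape for every step size.
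\end{abstract}

\section{Introduction}

Convex problems often have unbounded sets of solutions; penalty formulations of feasibility problems and models with redundant variables are familiar examples. When such a problem is not differentiable, the subgradient method with a constant step size typically oscillates. An oscillation need not be stationary. It can carry the iterates slowly along the optimal set, and one would like to know whether it can also carry them away from that set.

It is classical that the best objective value along the trajectory is nearly optimal \cite{shor}. Zamani and Glineur \cite{zamani} found the worst-case error of the last iterate, and Beretta et al.\ \cite{beretta} determined how that error depends on the dimension. Kiwiel \cite{kiwiel} analyzed convergence to neighborhoods of the optimal set, and Johnstone and Moulin \cite{johnstone} bounded the distance to it under H\"olderian growth. The closest work to ours is that of Dwork et al.\ \cite{dwork}, who replaced the growth condition by the Hausdorff distance $H_\delta$ between a near-optimal sublevel set and the optimal set. They showed that $H_\delta$ is finite when the optimal set is compact, and they gave an objective in two variables for which it is infinite.

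Related ideas appear in the study of systems of inequalities. The perceptron iteration terminates under strict feasibility and remains bounded without it \cite{block}; Bauschke and Tung \cite{tung} extended the first of these statements to convex inequalities. Goffin \cite{goffin} and Bauschke and Kruk \cite{kruk} showed that relaxation and reflection methods behave particularly well on obtuse cones. For nonconvex objectives, Bolte et al.\ \cite{bolte} used occupation measures to describe the oscillations of bounded subgradient sequences with vanishing steps, and Josz and Lai \cite{josz} showed that constant-step iterates can drift along a set of local minimizers.

These results do not say whether a trajectory is confined when $H_\delta=\infty$. We answer this question for every optimal set. We first prove that the displacement of a trajectory is $o(\sqrt k)$, where the standard estimate is $O(\sqrt k)$, and strengthen the theorem of Dwork et al.\ by restricting the Hausdorff distance to a ball of that radius. We then divide closed convex sets into three types according to their width and their recession cone. An optimal set of the first type guarantees a finite asymptotic radius that is independent of the initial point and tends to zero with the step size. Every optimal set in the plane is of this type. For the second type no such radius need exist, but the distance can never increase by more than $1+\sqrt{n-1}$ maximal step lengths. For every set of the third type, the distance can diverge, as fast as any prescribed $o(\sqrt k)$ rate along a subsequence.

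\section{Background}
\label{sec:background}

We minimize a convex function $f:\R^n\to\R$ over a nonempty closed convex set $C$, and assume that $\fstar=\inf_C f$ is finite. Norms, distances and projections are Euclidean. For $\delta\geq0$ we write $S_\delta=\{x\in C:f(x)\leq\fstar+\delta\}$, and $\Xstar=S_0$ is the optimal set. A \emph{trajectory} is a sequence with $x_0\in C$ and
\begin{equation}
 x_{k+1}=\proj_C(x_k-\alpha g_k),\qquad g_k\in\partial f(x_k),\qquad\norm{g_k}\leq G,
 \label{eq:update}
\end{equation}
where $\alpha,G>0$ are fixed. We abbreviate $s=\alpha G$. Except in Theorem~\ref{thm:displacement}, we assume $\Xstar\neq\varnothing$ and put $d_k=\dist(x_k,\Xstar)$.

Nonexpansiveness of the projection and the subgradient inequality give the two standard estimates
\begin{align}
 \norm{x_{k+1}-y}^2&\leq\norm{x_k-y}^2-2\alpha\ip{g_k}{x_k-y}+\alpha^2\norm{g_k}^2\qquad(y\in C),\label{eq:compare}\\
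 d_{k+1}^2&\leq d_k^2-2\alpha\bigl(f(x_k)-\fstar\bigr)+\alpha^2G^2.\label{eq:fundamental}
\end{align}

The recession cone of a nonempty closed convex set $K$ is the closed convex cone $\rec K=\{r:K+r\subseteq K\}$. We use two facts from \cite[Section~8]{rockafellar}.
\begin{itemize}
\item[(R1)] If $y_j\in K$ and $\norm{y_j}\to\infty$, then every limit point of $y_j/\norm{y_j}$ belongs to $\rec K$.
\item[(R2)] $\rec S_\delta=\rec\Xstar$ for every $\delta\geq0$.
\end{itemize}

The subgradient step and the projection step have the same elementary properties, which lets us treat them together.

\begin{lemma}[Half steps]
\label{lem:half}
Let $p_{2k}=x_k$, $p_{2k+1}=x_k-\alpha g_k$, and $m_i=p_{i+1}-p_i$. For all $i\geq0$, $y\in\Xstar$ and $r\in\rec\Xstar$,
\[
 \norm{m_i}\leq s,\qquad\ip{m_i}{y-p_i}\geq0,\qquad\ip{m_i}{r}\geq0.
\]
\end{lemma}

\begin{proof}
For $i=2k$, the first two claims follow from $\norm{g_k}\leq G$ and $\ip{g_k}{y-x_k}\leq\fstar-f(x_k)\leq0$. For $i=2k+1$, we have $\norm{m_i}=\dist(p_i,C)\leq\norm{p_i-x_k}\leq s$. The projection satisfies $\ip{m_i}{y-p_{i+1}}\geq0$, and adding $\norm{m_i}^2$ gives the second claim. For the third, replace $y$ by $y+tr$ and let $t\to\infty$.
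\end{proof}

\section{Displacement and local Hausdorff confinement}
\label{sec:local}

In this section, we bound how far a trajectory can travel. We then show that only the reachable part of the sublevel set matters for the distance to the optimal set.

\subsection{Displacement of the trajectory}

Summing \eqref{eq:compare} shows that $\norm{x_k-x_0}=O(\sqrt k)$. This order is never attained, whether or not a minimizer exists. As in \cite{bolte}, we pass to limits of empirical measures. Here the iterates may be unbounded, so we first isolate a subspace along which they are controlled.

\begin{theorem}[Displacement bound]
\label{thm:displacement}
Every trajectory satisfies $\norm{x_k-x_0}=o(\sqrt k)$.
\end{theorem}

\begin{proof}
After translating and replacing $f$ by $\alpha(f-\fstar)$, we may assume that $x_0=0$, $\alpha=1$, and $f\geq0$ on $C$. Define
\[
 q_k=x_k-g_k-x_{k+1},\qquad\varphi_k=f(x_k),\qquad c_k=\ip{g_k}{x_k}-\varphi_k,\qquad b_k=\ip{q_k}{x_{k+1}}.
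\]
The vector $q_k$ is normal to $C$ at $x_{k+1}$, and $\norm{q_k}\leq G$. Thus each $(g,q,c,b)=(g_k,q_k,c_k,b_k)$ satisfies
\begin{equation}
 \ip gx\leq f(x)+c\quad\text{and}\quad\ip qx\leq b\qquad\text{for all }x\in C.
 \label{eq:minorant}
\end{equation}
Taking $x=0$ gives $c_k\geq-f(0)$ and $b_k\geq0$. Expanding $\norm{x_k-g_k}^2=\norm{x_{k+1}+q_k}^2$ and summing yields
\begin{equation}
 \norm{x_N}^2=\sum_{k<N}\Bigl(\norm{g_k}^2-\norm{q_k}^2-2(\varphi_k+c_k+b_k)\Bigr).
 \label{eq:energy}
\end{equation}
Hence $\norm{x_N}^2=O(N)$, and the vectors $\xi_k=(g_k,q_k,c_k,b_k,\varphi_k)$ satisfy $\sum_{k<N}\norm{\xi_k}=O(N)$. In particular, the empirical distributions of $\xi_0,\ldots,\xi_{N-1}$ are tight.

Let $\theta=\limsup_N\norm{x_N}^2/N$. Choose a subsequence of values of $N$ along which this upper limit is attained and the empirical distributions converge weakly. Let $(g,q,c,b,\varphi)$ be a random vector with the limiting law; it is integrable by Fatou's lemma. Since $\sum_{k<N}(g_k+q_k)=-x_N=O(\sqrt N)$, we have $\E(g+q)=0$. Condition \eqref{eq:minorant} is closed, so it holds at every point of the support of this law.

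Let $L$ be the subspace spanned by all vectors $g$ and $q$ that occur in the support. Using $|t|=2t_+-t$, we obtain for every $x\in C$
\[
 \E|\ip gx|+\E|\ip qx|=2\E\ip gx_++2\E\ip qx_+\leq2f(x)+2\E|c|+2\E b.
\]
The left-hand side depends only on $\proj_L(x)$ and defines a norm on $L$. Therefore $y_k=\proj_L(x_k)$ has norm at most a constant times $1+\varphi_k$. Along a further subsequence, the empirical distributions of $(\xi_k,y_k,y_{k+1})$ converge to the law of an integrable random vector $(g,q,c,b,\varphi,y,y')$. The vectors $y$ and $y'$ have the same law. Since $y_{k+1}=y_k-\proj_L(g_k+q_k)$, we also have $y'=y-g-q$ on the support.

Fix a point of this support. It is a limit of points $(\xi_{k_i},y_{k_i},y_{k_i+1})$, and its components $g$ and $q$ lie in $L$. Applying \eqref{eq:minorant} at $x_{k_i}$ and at $x_{k_i+1}$ gives $\ip g{y_{k_i}}\leq\varphi_{k_i}+c$ and $\ip q{y_{k_i+1}}\leq b$. In the limit, $\ip gy\leq\varphi+c$ and $\ip q{y'}\leq b$. The summand in \eqref{eq:energy} is a continuous function of $\xi_k$ and is uniformly bounded above, so weak convergence gives
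\begin{align*}
 \theta&\leq\E\bigl[\norm g^2-\norm q^2-2(\varphi+c+b)\bigr]\\
 &\leq\E\bigl[\norm g^2-\norm q^2-2\ip gy-2\ip q{y'}\bigr]=\E\bigl[\norm{y'}^2-\norm y^2\bigr].
\end{align*}
For every $T>0$, the variable $\min\{\norm{y'}^2,T\}-\min\{\norm y^2,T\}$ has mean zero. Its absolute value is at most the integrable variable $2G(\norm y+\norm{y'})$. Letting $T\to\infty$ shows that the last expectation is zero. Thus $\theta=0$.
\end{proof}

\subsection{Local confinement}

For a set $A\subseteq\R^n$ that meets $\Xstar$, define
\begin{align*}
 H_\delta(A)&=\sup_{x\in S_\delta\cap A}\dist(x,\Xstar),\\
 Q_{\delta,\alpha}(A)&=\alpha^2G^2+\sup_{x\in S_\delta\cap A}\bigl\{\dist(x,\Xstar)^2-2\alpha(f(x)-\fstar)\bigr\},
\end{align*}
and $R_\delta(A)=\max\{H_\delta(A),\sqrt{Q_{\delta,\alpha}(A)}\}$. These quantities are nondecreasing in $A$, and
\begin{equation}
 \alpha G\leq R_\delta(A)\leq\sqrt{H_\delta(A)^2+\alpha^2G^2}.
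 \label{eq:radius}
\end{equation}
The Hausdorff distance between $S_\delta$ and $\Xstar$ is $H_\delta=H_\delta(\R^n)$, and $R_\delta(\R^n)$ is the radius of \cite[Theorem~5]{dwork}. The next lemma is the argument of that theorem, applied inside $A$.

\begin{lemma}[Confinement within a region]
\label{lem:region}
Let $\delta>\alpha G^2/2$. The first index $\tau$ with $x_\tau\in S_\delta$ is finite. If $k\geq\tau$ and $x_\tau,\ldots,x_k\in A$, then $d_k\leq R_\delta(A)$.
\end{lemma}

\begin{proof}
By \eqref{eq:fundamental}, each step taken from outside $S_\delta$ reduces the squared distance by at least $2\alpha\delta-\alpha^2G^2>0$, so $\tau$ is finite. Let $j\leq k$ be the last index with $x_j\in S_\delta$. If $j=k$, then $d_k\leq H_\delta(A)$. Otherwise \eqref{eq:fundamental} gives $d_k^2\leq d_{j+1}^2\leq Q_{\delta,\alpha}(A)$.
\end{proof}

Fix $x^\star\in\Xstar$, and let $B_r$ be the closed ball of radius $r$ about $x^\star$.

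\begin{theorem}[Local Hausdorff confinement]
\label{thm:local}
Let $\delta>\alpha G^2/2$ and $r_k=\max_{i\leq k}\norm{x_i-x^\star}$. Then $r_k^2\leq r_0^2+k\alpha^2G^2$, $r_k=o(\sqrt k)$, and
\[
 d_k\leq R_\delta(B_{r_k})\leq R_\delta(\R^n)\qquad\text{for every }k\geq\tau.
\]
Moreover, $R_\delta(B_r)$ is finite and is $o(r)$ as $r\to\infty$. In particular, $d_k=o(\sqrt k)$. If $f$ and $C$ are semialgebraic, then $d_k=O(k^\gamma)$ for some $\gamma<1/2$.
\end{theorem}

\begin{proof}
The bounds on $r_k$ follow from \eqref{eq:compare} and Theorem~\ref{thm:displacement}. The bound on $d_k$ is Lemma~\ref{lem:region} with $A=B_{r_k}$.

Clearly $H_\delta(B_r)\leq r$. If $z_j\in S_\delta$ and $\norm{z_j}\to\infty$, then by (R1) and (R2) every limit point of $z_j/\norm{z_j}$ lies in $\rec\Xstar$. Since $x^\star+\rec\Xstar\subseteq\Xstar$, it follows that $\dist(z_j,\Xstar)/\norm{z_j}\to0$. Hence $H_\delta(B_r)=o(r)$, and \eqref{eq:radius} gives the same estimate for $R_\delta(B_r)$.

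For semialgebraic data, $r\mapsto R_\delta(B_r)$ is a positive semialgebraic function. Such a function is asymptotic to a constant multiple of a power of $r$ \cite{dries}. Here the exponent must lie in $[0,1)$, which proves the last claim.
\end{proof}

\section{Confinement when the Hausdorff distance is infinite}
\label{sec:positive}

When $H_\delta=\infty$, the radius of Theorem~\ref{thm:local} may grow with $k$. We now identify the optimal sets whose shape prevents the distance from growing in this way.

The \emph{width} of a nonempty closed convex set $K$ is
\[
 \omega(K)=\inf_{\norm u=1}\ \sup_{y,y'\in K}\ip u{y-y'}\in[0,\infty].
\]
A closed convex cone $\Gamma$ contained in a subspace $W$ is \emph{obtuse in $W$} if it contains its dual cone $\Gamma^*=\{w\in W:\ip wr\geq0\text{ for all }r\in\Gamma\}$; see \cite{goffin,kruk}. A \emph{half-hyperplane} is a cone $\Lambda+\R_+e$, where $\Lambda$ is a subspace of dimension $n-2$ and $e\perp\Lambda$ is a unit vector.

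\begin{definition}[Types of optimal sets]
\label{def:types}
A nonempty closed convex set $K\subseteq\R^n$ is of
\begin{itemize}
\item \emph{type I} if $\rec K$ is a subspace, or $\rec K$ is a half-hyperplane, or $\omega(K)=\infty$;
\item \emph{type II} if it is not of type I and $\rec K$ is an obtuse cone in a subspace of dimension $n-1$;
\item \emph{type III} otherwise.
\end{itemize}
\end{definition}

Compact sets are of type I. A planar sector of angle $\vartheta$ in $\R^3$ is of type I if $\vartheta=\pi$, of type II if $\pi/2\leq\vartheta<\pi$, and of type III if $0\leq\vartheta<\pi/2$.

\subsection{A radius independent of the initial point}

\begin{theorem}[Uniform confinement]
\label{thm:uniform}
Suppose $\Xstar$ is of type I. Choose $A$ according to any applicable case:
\begin{enumerate}
\item[(a)] if $\rec\Xstar$ is a subspace $\Lambda$, let $A=\R^n$;
\item[(b)] if $\rec\Xstar$ is a half-hyperplane $\Lambda+\R_+e$, let $A=\{x:\ip e{x-x^\star}\leq0\}$;
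\item[(c)] if $\omega(\Xstar)=\infty$, let $A=\Xstar$.
\end{enumerate}
Then $H_\delta(A)$ is finite for every $\delta$ and tends to zero as $\delta\to0^+$. Every trajectory satisfies
\[
 \limsup_{k\to\infty}d_k\leq R_\delta(A)\leq\sqrt{H_\delta(A)^2+\alpha^2G^2}\qquad\text{for all }\delta>\alpha G^2/2.
\]
In case (c), every trajectory converges to a minimizer.
\end{theorem}

\begin{proof}
Translate so that $x^\star=0$. In cases (a) and (b), the set $S_\delta\cap A$ and the function $\dist(\cdot,\Xstar)$ are invariant under translation by $\Lambda$. Thus $H_\delta(A)$ is the supremum of the distance over $S_\delta\cap A\cap\Lambda^\perp$. This set is compact by (R1) and (R2), so $H_\delta(A)<\infty$. As $\delta\to0^+$, these compact sets decrease to a subset of $\Xstar$, so $H_\delta(A)\to0$. Lemma~\ref{lem:region} now settles case (a).

In case (b), let $u$ be a unit vector orthogonal to $\Lambda$ and $e$. With $p_i$ as in Lemma~\ref{lem:half}, put $a_i=\ip u{p_i}$ and $v_i=\ip e{p_i}$. By that lemma, $m_i\perp\Lambda$, the sequence $v_i$ is nondecreasing, and
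\begin{equation}
 a_i(a_{i+1}-a_i)+v_i(v_{i+1}-v_i)\leq0.
 \label{eq:planar}
\end{equation}
If $v_i\leq0$ for all $i$, then the trajectory lies in $A$ and Lemma~\ref{lem:region} applies. Suppose instead that $v_l>0$ for some $l$. For $i\geq l$, the point $p_i-a_iu$ belongs to $\Xstar$, so $\dist(p_i,\Xstar)\leq|a_i|$. Also, \eqref{eq:planar} gives $a_i(a_{i+1}-a_i)\leq0$, and hence $|a_{i+1}|\leq\max\{|a_i|,s\}$. If $|a_i|\leq s$ for some $i\geq l$, we conclude that $\limsup_kd_k\leq s\leq R_\delta(A)$.

If not, then for $i\geq l$ the numbers $a_i$ have constant sign and nonincreasing absolute value. By \eqref{eq:planar}, $v_l\sum_{i\geq l}(v_{i+1}-v_i)\leq a_l^2$. Therefore $p_i$ converges, $g_k\to0$, and $f(x_k)-\fstar\leq\ip{g_k}{x_k}\to0$. The limit is a minimizer, so $d_k\to0$.

In case (c), we have $H_\delta(A)=0$. We claim that $\Xstar$ contains a ball of radius $s$. By John's theorem \cite{john}, a convex body contains an ellipsoid whose dilation by the factor $n$ about its center contains the body. If the claim failed, every $\Xstar\cap B_r$ would therefore have width at most $2ns$ in some direction $u_r$; this is trivial if its interior is empty. A limit point of $u_r$ as $r\to\infty$ would give $\omega(\Xstar)\leq2ns$, a contradiction.

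The rest is the classical perceptron argument \cite{block,tung}. If $y$ is the center of the ball, then $\ip{g_k}{x_k-y}\geq s\norm{g_k}$. Thus \eqref{eq:compare} gives $\norm{x_{k+1}-y}^2\leq\norm{x_k-y}^2-\alpha s\norm{g_k}$, and $\sum_k\norm{g_k}<\infty$. The trajectory converges, and its limit is a minimizer as above.
\end{proof}

The following consequence is known for compact optimal sets \cite[Corollary~9]{dwork}. In the plane, no assumption on the optimal set is needed.

\begin{corollary}[Confinement in the plane]
\label{cor:plane}
For every problem with $n\leq2$ and $\Xstar\neq\varnothing$, and every $G$, there are finite numbers $\rho(\alpha)$ such that every trajectory satisfies $\limsup_kd_k\leq\rho(\alpha)$, and $\rho(\alpha)\to0$ as $\alpha\to0^+$.
\end{corollary}

\begin{proof}
If $\Xstar$ has finite width in a direction $u$, then $\rec\Xstar\subseteq u^\perp$. So the recession cone is $\{0\}$, or $n=2$ and it is a line or a ray. Hence $\Xstar$ is always of type I. Take $\rho(\alpha)=R_\delta(A)$ with $\delta=\alpha G^2$.
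\end{proof}

\subsection{A bound for obtuse recession cones}

The next bound does not involve the sublevel sets at all.

\begin{theorem}[Obtuse confinement]
\label{thm:obtuse}
Suppose $\Gamma=\rec\Xstar$ is an obtuse cone in a subspace of dimension $n-1$. Then every trajectory satisfies
\[
 d_k\leq d_j+\bigl(1+\sqrt{n-1}\bigr)\alpha G\qquad\text{for all }k\geq j\geq0.
\]
\end{theorem}

\begin{proof}
We may assume that $j=0$ and $\proj_{\Xstar}(x_0)=0$. Then $\norm{x_0}=d_0$ and $\Gamma\subseteq\Xstar$. Let $u$ be a unit normal to the subspace, and write $p_i=a_iu+z_i$ and $m_i=b_iu+w_i$ with $z_i,w_i\perp u$. Lemma~\ref{lem:half} gives
\[
 w_i\in\Gamma^*\subseteq\Gamma,\qquad a_ib_i\leq-\ip{w_i}{z_i}.
\]
In particular, $\ip{w_i}{w_l}\geq0$ for all $i,l$.

Fix $k$, and put $I=\{i<2k:a_ib_i>0\}$, $\sigma=\sum_{i\in I}w_i$, and $\psi(a)=(|a|-s)_+^2$. If $a_ib_i\leq0$, then $|a_{i+1}|\leq\max\{|a_i|,s\}$, so $\psi(a_{i+1})\leq\psi(a_i)$. If $i\in I$, then
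\[
 \psi(a_{i+1})-\psi(a_i)\leq2|b_i|\bigl(|a_i|+|b_i|-s\bigr)_+\leq2a_ib_i\leq-2\ip{w_i}{z_i}
 \leq-2\Bigl\langle w_i,\ z_0+\sum_{l\in I,\,l<i}w_l\Bigr\rangle.
\]
The sum of the last expression over $i\in I$ is $\norm{z_0}^2-\norm{z_0+\sigma}^2+\sum_{i\in I}\norm{w_i}^2$. Define $D\geq0$ by $D^2=\psi(a_{2k})+\norm{z_0+\sigma}^2$. Since $\psi(a_0)+\norm{z_0}^2\leq d_0^2$, we obtain
\begin{equation}
 D^2\leq d_0^2+s\sum_{i\in I}\norm{w_i}.
 \label{eq:D}
\end{equation}

For $i\in I$ we have $w_i\neq0$. The matrix $M=\sum_{i\in I}w_iw_i^T/\norm{w_i}$ is positive semidefinite and has rank at most $n-1$. Therefore
\[
 \Bigl(\sum_{i\in I}\norm{w_i}\Bigr)^2=(\tr M)^2\leq(n-1)\tr(M^2)
 =(n-1)\sum_{i,l\in I}\frac{\ip{w_i}{w_l}^2}{\norm{w_i}\norm{w_l}}\leq(n-1)\norm\sigma^2,
\]
where the last step uses $0\leq\ip{w_i}{w_l}\leq\norm{w_i}\norm{w_l}$. Since $\norm\sigma\leq d_0+D$, inequality \eqref{eq:D} gives $D^2-d_0^2\leq s\sqrt{n-1}\,(D+d_0)$. Hence $D\leq d_0+s\sqrt{n-1}$.

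Finally, $z_{2k}-(z_0+\sigma)$ is the sum of the remaining vectors $w_i$, so it belongs to $\Gamma\subseteq\Xstar$. Comparing $x_k$ with this point gives $d_k\leq(a_{2k}^2+\norm{z_0+\sigma}^2)^{1/2}\leq D+s$.
\end{proof}

\section{Necessity of the geometric conditions}
\label{sec:negative}

In this section, we prescribe a nonempty closed convex set $K$, with $\Gamma=\rec K$, and construct objectives whose optimal set is exactly $K$. All of these problems are unconstrained.

\subsection{Directions of escape}

\begin{lemma}[Escape directions]
\label{lem:directions}
Let $W\supseteq\Gamma$ be a subspace, and suppose $\Gamma$ is neither a subspace nor a half-space of $W$. Then there are orthonormal vectors $e,\nu\in W$ with
\begin{equation}
 e\in\Gamma,\qquad-e\notin\Gamma,\qquad\ip\nu r\leq0\quad\text{for all }r\in\Gamma.
 \label{eq:directions}
\end{equation}
If $\Gamma$ is not obtuse in $W$, they can be chosen so that, for some $\bar\eta\in(0,1]$ and $M\geq0$,
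\begin{equation}
 \ip{e+\eta\nu}y\geq-M\qquad\text{for all }y\in K\text{ and }0\leq\eta\leq\bar\eta.
 \label{eq:below}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda=\Gamma\cap(-\Gamma)$, $W_0=W\cap\Lambda^\perp$, and $\Gamma_0=\Gamma\cap W_0$. Then $\Gamma=\Lambda+\Gamma_0$, and $\Gamma_0$ contains no line. The hypotheses imply $\Gamma_0\neq\{0\}$ and $\dim W_0\geq2$. The unit sphere of $W_0$ is connected and meets both $\Gamma_0$ and its complement. So it contains a point $e$ of the boundary of $\Gamma_0$ in $W_0$. For any such $e$, there is a unit vector $\nu\in W_0$ with $\ip\nu{r-e}\leq0$ for all $r\in\Gamma_0$. Taking $r=0$ and $r=2e$ shows that $\nu\perp e$, and \eqref{eq:directions} follows.

Now suppose there is a vector $w\in\Gamma^*\setminus\Gamma$; note that $w\in W_0$. The set
\[
 U=\{q\in W_0:\ip qr>0\text{ for all nonzero }r\in\Gamma_0\}
\]
is convex, is open in $W_0$, and excludes zero. Let $r_0$ be the point of least norm in the convex hull of the unit vectors of $\Gamma_0$. It is nonzero because $\Gamma_0$ contains no line, and $\ip{r_0}r\geq\norm{r_0}^2$ for each such unit vector $r$. Thus $r_0\in U\cap\Gamma_0$, whereas $w+tr_0\in U\setminus\Gamma_0$ for small $t>0$. The segment between these points contains a boundary point of $\Gamma_0$. After normalizing it, we may take $e\in U$. Choose $\bar\eta\in(0,1]$ with $e+\bar\eta\nu\in U$.

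For every $q\in U$, the function $\ip q\cdot$ is bounded below on $K=\Lambda+(K\cap\Lambda^\perp)$. Otherwise (R1) would give a unit vector $r\in\Gamma_0$ with $\ip qr\leq0$. Applying this to $e$ and $e+\bar\eta\nu$ and taking convex combinations proves \eqref{eq:below}.
\end{proof}

Suppose $0\in K$, and define $\kappa(r)=\max\{\ip\nu y:y\in K,\ \norm y\leq r\}$. This function is nonnegative and nondecreasing. By (R1) and \eqref{eq:directions}, it is $o(r)$. Since $\norm{\proj_K(x)}\leq\norm x$,
\begin{equation}
 \dist(x,K)\geq\ip\nu x-\kappa(\norm x)\qquad\text{for all }x\in\R^n.
 \label{eq:kappa}
\end{equation}

\begin{lemma}[A small penalty]
\label{lem:penalty}
Suppose $e\in\Gamma$ and $-e\notin\Gamma$. Let $\norm{y_j}\to\infty$ and $y_j/\norm{y_j}\to e$. For every $\varepsilon>0$, there is a convex $\varepsilon$-Lipschitz function $\Phi\geq0$ whose zero set is $K$ and which satisfies $\Phi(y_j)\leq\varepsilon$ for all $j$.
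\end{lemma}

\begin{proof}
Choose $y\in K$ with $y-e\notin K$. Separation gives an affine function $\ell$ that is nonpositive on $K$ and positive at $y-e$. It is strictly decreasing in the direction $e$.

For each $x\notin K$, choose an affine function $\ell_x$ that is nonpositive on $K$ and positive at $x$. Because $e\in\Gamma$, it is nonincreasing in the direction $e$. Adding a small positive multiple of $\ell$ preserves both sign conditions and makes the decrease strict. Then $\ell_x(y_j)\to-\infty$. After multiplication by a positive constant, $\ell_x$ is $\varepsilon$-Lipschitz and is at most $\varepsilon$ at every $y_j$. The function $\Phi=\max\{0,\sup_{x\notin K}\ell_x\}$ is bounded by $\varepsilon\dist(\cdot,K)$ and has the required properties.
\end{proof}

\subsection{Trajectories with a prescribed drift}

Assume now that $\omega(K)<s=\alpha G$. We can choose a unit vector $u$, numbers $h$ and $\lambda$, and the position of the origin so that
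\begin{equation}
 0\in K,\qquad|\ip uy|\leq h\quad\text{for all }y\in K,\qquad2h<\lambda<s.
 \label{eq:slab}
\end{equation}
Then $\Gamma\subseteq u^\perp$. The next lemma shows that an oscillation across this slab can sustain a slow drift along it.

\begin{lemma}[Prescribed drift]
\label{lem:drift}
Let $u,e,\nu$ be orthonormal and satisfy \eqref{eq:directions}, \eqref{eq:below} and \eqref{eq:slab}. There is $\beta>0$ with the following property. Let $\gamma_k$ and $\eta_k$ be positive nonincreasing sequences with $\eta_0\leq\bar\eta$, $\eta_k\to0$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2\leq\beta^2$. Then
\[
 x_k=(-1)^k\frac\lambda2u+z_k,\qquad z_k=\sum_{i<k}\gamma_i(e+\eta_i\nu),
\]
is a trajectory of a convex $G$-Lipschitz function $f\geq0$ whose zero set is $K$.
\end{lemma}

\begin{proof}
Choose $\beta$ so small that $\lambda+2\beta\leq s$ and $\varepsilon=\lambda(\lambda/2-h)-2\beta^2-\beta M$ is positive. Let $w_k=\gamma_k(e+\eta_k\nu)$, and define the affine functions
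\[
 \ell_k(x)=-\ip{w_k}{x-z_k}-\sum_{i<k}\norm{w_i}^2.
\]
The functions $\ell_i$ and $\ell_{i+1}$ agree at $z_{i+1}$, so
\[
 \ell_{i+1}(z_k)-\ell_i(z_k)=\ip{w_i-w_{i+1}}{z_k-z_{i+1}}.
\]
All of the vectors $w_i$ and $w_i-w_{i+1}$ have nonnegative coordinates with respect to $e$ and $\nu$. This difference is therefore nonnegative for $i<k$ and nonpositive for $i\geq k$. Consequently, $F=\sup_i\ell_i$ satisfies
\[
 F(x_k)=F(z_k)=\ell_k(z_k)\geq-2\beta^2.
\]
In particular $F(0)=0$, so $F$ is finite, convex and $2\beta$-Lipschitz. We also have $-w_k\in\partial F(x_k)$. Since $\ell_i(0)\leq0$, inequality \eqref{eq:below} shows that $F\leq\beta M$ on $K$.

Let $F_1(x)=\lambda(|\ip ux|-h)+F(x)-\beta M$. This function is convex and $s$-Lipschitz, is nonpositive on $K$, and is at least $\varepsilon$ at every $x_k$. The assumptions on $\gamma_k$ and $\eta_k$ give $\norm{x_k}\to\infty$ and $x_k/\norm{x_k}\to e$. Take $\Phi$ from Lemma~\ref{lem:penalty} for these points and the parameter $\min\{\varepsilon,s\}$, and set $f=\max\{F_1,\Phi\}/\alpha$. The zero set of $f$ is $K$. Because $F_1$ attains the maximum at $x_k$, the vector $g_k=((-1)^k\lambda u-w_k)/\alpha$ belongs to $\partial f(x_k)$. Finally, $x_k-\alpha g_k=x_{k+1}$.
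\end{proof}

We will apply the lemma to sequences that are constant on consecutive blocks of lengths $N_1,N_2,\ldots$, where $N_{j+1}\geq2N_j$. On block $j$ we take $\gamma_k=\beta2^{-j}/\sqrt{N_j}$. This sequence is nonincreasing, and $\sum_k\gamma_k^2\leq\beta^2$. Block $j$ ends at iterate $k_j$ and advances the trajectory by $T_j$ in the direction $e$, where
\begin{equation}
 k_j=N_1+\cdots+N_j\leq2N_j,\qquad T_j=\beta2^{-j}\sqrt{N_j}\geq\beta2^{-j-1}\sqrt{k_j}.
 \label{eq:blocks}
\end{equation}

\begin{theorem}[Escape]
\label{thm:escape}
Let $K$ be a nonempty closed convex set, and let $\alpha G>\omega(K)$.
\begin{enumerate}
\item[(i)] If $K$ is not of type I, there is a convex $G$-Lipschitz function with optimal set $K$ that has trajectories of period two arbitrarily far from $K$.
\item[(ii)] If $K$ is of type III, then for every positive sequence $\varepsilon_k\to0$ there are a convex $G$-Lipschitz function with optimal set $K$ and a trajectory such that $d_k\to\infty$ and $d_k\geq\varepsilon_k\sqrt k$ for infinitely many $k$.
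\end{enumerate}
\end{theorem}

\begin{proof}
Arrange \eqref{eq:slab}. By Definition~\ref{def:types}, Lemma~\ref{lem:directions} applies with $W=u^\perp$, and its second assertion applies in case (ii).

For (i), choose $V_j$ with $V_j/j-\kappa(2V_j+\lambda)\geq j$, and put
\[
 y_j^\pm=V_j(e+\nu/j)\pm\tfrac\lambda2u.
\]
By \eqref{eq:kappa}, $\dist(y_j^\pm,K)\geq j$. Apply Lemma~\ref{lem:penalty} to all of these points with the parameter $\min\{s,\lambda(\lambda/2-h)\}$, and set
\[
 f(x)=\alpha^{-1}\max\bigl\{\lambda(|\ip ux|-h),\ \Phi(x)\bigr\}.
\]
Its optimal set is $K$, and $\pm\lambda u/\alpha\in\partial f(y_j^\pm)$. Thus each pair $y_j^+,y_j^-$ forms a trajectory of period two.

For (ii), use the blocks \eqref{eq:blocks} with $\eta_k=\bar\eta/j$ on block $j$. Choose the lengths $N_j$ successively so large that
\[
 T_j\geq\max\{\lambda,j^2\},\qquad
 \kappa(3v)\leq\frac{\bar\eta v}{2j+2}\ \text{ for all }v\geq T_j,\qquad
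 \frac{\bar\eta T_j}{2j+2}\geq\varepsilon_{k_j}\sqrt{k_j}.
\]
This is possible by \eqref{eq:blocks}, since $\kappa(r)=o(r)$ and $\varepsilon_k\to0$. Lemma~\ref{lem:drift} supplies the objective and the trajectory. For $k_j\leq k\leq k_{j+1}$, let $v=\ip e{x_k}$. Then $v\geq T_j$, $\ip\nu{x_k}\geq\bar\eta v/(j+1)$, and $\norm{x_k}\leq3v$. Hence \eqref{eq:kappa} gives $d_k\geq\bar\eta T_j/(2j+2)$, which proves both assertions.
\end{proof}

If $K$ has empty interior, then $\omega(K)=0$, and the theorem applies to every $\alpha$ and $G$. In general some restriction is needed, because the proof of Theorem~\ref{thm:uniform}(c) gives convergence whenever $K$ contains a ball of radius $\alpha G$. We can now state the complete classification.

\begin{theorem}[Classification of optimal sets]
\label{thm:classification}
Let $K\subseteq\R^n$ be nonempty, closed and convex. Consider all problems $(f,C)$ with optimal set $K$, and all $\alpha,G>0$.
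\begin{enumerate}
\item[(i)] Each choice of $(f,C,\alpha,G)$ admits a finite bound on $\limsup_kd_k$ that is common to all trajectories if and only if $K$ is of type I.
\item[(ii)] Every trajectory satisfies $\sup_kd_k<\infty$ if and only if $K$ is of type I or II.
\item[(iii)] If $K$ is of type III, every trajectory satisfies $d_k=o(\sqrt k)$, and there is no positive sequence $\rho_k=o(\sqrt k)$ such that every trajectory satisfies $d_k=O(\rho_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:local}, \ref{thm:uniform} and \ref{thm:obtuse}. A set that is not of type I has finite width, so the converses follow from Theorem~\ref{thm:escape}. For (iii), take $\varepsilon_k=(\rho_k/\sqrt k)^{1/2}$.
\end{proof}

\section{Examples}
\label{sec:examples}

We now compare the bounds with particular trajectories. All of the calculations are analytic.

\subsection{A planar objective with infinite Hausdorff distance}

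Dwork et al.\ \cite{dwork} observed that $H_\delta=\infty$ for $f(a,v)=\sqrt{a^2+v^2}-v$. The optimal set is the ray $\{(0,v):v\geq0\}$, and we may take $G=2$. Theorem~\ref{thm:uniform}(b) applies with $A=\{v\leq0\}$. On this half-plane, $f(x)\geq\dist(x,\Xstar)$. Hence $H_\delta(A)\leq\delta$ and $Q_{\delta,\alpha}(A)\leq4\alpha^2+\max_{0\leq t\leq\delta}(t^2-2\alpha t)$. Letting $\delta$ decrease to $2\alpha$ gives $\limsup_kd_k\leq2\alpha$ for every trajectory.

\subsection{Sharpness of the bounds}

Theorem~\ref{thm:local} is sharp for every concave rate of growth of the local Hausdorff distance. Let $\phi:[0,\infty)\to[0,\infty)$ be concave, increasing and unbounded, with $\phi(r)\leq r$ and $\phi(r)=o(r)$. Let $\varepsilon_k\to0$ be positive. In $\R^3$, use coordinates $(a,v,w)$ with respect to the basis $u,e,\nu$. Take $K=\R_+e$, $x^\star=0$, $h=M=0$, $\bar\eta=1$, and $0<\lambda<\alpha G$.

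Choose the blocks \eqref{eq:blocks} so that $T_j\geq\max\{1,\varepsilon_{k_j}\sqrt{k_j}\}$, and put $V_j=T_1+\cdots+T_j$ and $V_0=0$. On block $j$, let $\eta_k=(\phi(V_j)-\phi(V_{j-1}))/T_j$. These slopes are nonincreasing, lie in $(0,1]$, and tend to zero. The trajectory of Lemma~\ref{lem:drift} follows chords of the graph of $\phi$, so it stays in the closed convex set
\[
 D=\{(a,v,w):|a|\leq\lambda/2,\ v\geq0,\ 0\leq w\leq\phi(v)\}\supseteq K.
\]
Replacing $f$ by $\max\{f,G\dist(\cdot,D)\}$ preserves the optimal set and the trajectory. Every $x\in S_\delta\cap B_r$ is now within $\delta/G$ of $\proj_D(x)\in B_r$. Consequently,
\[
 H_\delta(B_r)\leq\phi(r)+\frac\lambda2+\frac\delta G,
 \qquad\text{whereas}\qquad
 d_{k_j}\geq\phi(V_j)\geq\phi\bigl(\varepsilon_{k_j}\sqrt{k_j}\bigr).
\]
Since $r_{k_j}/V_j\to1$ and $\phi(r_{k_j})\leq\phi(V_j)r_{k_j}/V_j$, we obtain $d_{k_j}/R_\delta(B_{r_{k_j}})\to1$. Moreover, $\norm{x_{k_j}-x_0}\geq\varepsilon_{k_j}\sqrt{k_j}$, so the rate in Theorem~\ref{thm:displacement} is also optimal.

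The order $\sqrt n$ in Theorem~\ref{thm:obtuse} is necessary as well. Let $N=n-1\geq1$, $K=\{0\}\times\R_+^N$, $b=1/(2\sqrt N)$, and
\[
 f(a,z)=\max\Bigl\{\mu\dist\bigl((a,z),K\bigr),\ \max_{1\leq i\leq N}(-z_i-ba)\Bigr\},
\]
where $0<\mu\leq1$. The optimal set is $K$, and we may take $G=5/4$. Let $\alpha=1$. For $0\leq k\leq N$, let $x_k$ have coordinates $a=kb$, $z_i=3/4$ for $i\leq k$, and $z_i=-1/4$ for $i>k$. For $k<N$, the linear function with index $k+1$ takes the value $(N-k)/(4N)>0$ at $x_k$, and it attains the maximum if $\mu$ is small. These points therefore begin a trajectory, and
\[
 d_N-d_0=\frac{\sqrt N}2-\frac{\sqrt N}4=\frac{\sqrt{n-1}}5\,\alpha G.
\]

\subsection{One objective that exhibits escape for every step size}

The objectives of Theorem~\ref{thm:escape} depend on the step size. Escape requires neither this dependence nor a special choice of subgradients. For an integer $p\geq3$, define $f_p=\max\{P,T\}$ on $\R^3$, where
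\[
 P(a,v,w)=\bigl(|v|^p+|w|^p\bigr)^{1/p}-v,\qquad
 T(a,v,w)=\max_{0\leq t\leq1}\bigl\{(1+t)|a|-t^pv-t^{p+1}w\bigr\}.
\]
This function is convex, Lipschitz, positively homogeneous and semialgebraic. Since $P\geq0$ and $T\geq|a|$, its optimal set is the ray $\{(0,v,0):v\geq0\}$.

\begin{theorem}[Semialgebraic escape]
\label{thm:semialgebraic}
For every $\alpha>0$, there is a nonempty open set of initial points for which $f_p$ is differentiable at every iterate and $d_k=\Theta\bigl(k^{(p-2)/(2p-1)}\bigr)$.
\end{theorem}

\begin{proof}
By homogeneity, we may take $\alpha=1$. Let $\rho=1/(p-1)$ and $V\geq4^{p-1}$. We first follow the trajectory of $T$ alone from a point with $1/2<|a_0|<3/4$, $v_0>V$, and $0<w_0<1$. Write $A_k=|a_k|$. As long as $0<A_k\leq3/4$, the maximum defining $T$ is attained only at the solution $t_k\in(0,1/4]$ of
\begin{equation}
 A_k=p\,t_k^{p-1}v_k+(p+1)\,t_k^pw_k.
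 \label{eq:t}
\end{equation}
Hence $T$ is differentiable at $x_k$, and
\[
 A_{k+1}=1+t_k-A_k,\qquad v_{k+1}=v_k+t_k^p,\qquad w_{k+1}=w_k+t_k^{p+1}.
\]

We show by induction that $1/4\leq A_k\leq3/4$. This holds for $k=0,1$. If it holds for $k$ and $k+1$, then $A_{k+2}\geq1/4$ and $A_{k+2}=A_k+t_{k+1}-t_k$. When $A_{k+1}\leq A_k$, equation \eqref{eq:t} gives $t_{k+1}\leq t_k$, because $v$ and $w$ increase. Then $A_{k+2}\leq A_k$. Otherwise $A_k<(1+t_k)/2$, and $A_{k+2}<1/2+t_{k+1}\leq3/4$.

Write $\asymp$ for equality up to positive factors bounded above and below in terms of $p$ alone. Since $w_k\leq v_k$, equation \eqref{eq:t} gives $t_k\asymp v_k^{-\rho}$. Using $p\rho=1+\rho$, $v_{k+1}\leq2v_k$, and the mean value theorem, we find
\[
 v_{k+1}^{2+\rho}-v_k^{2+\rho}\asymp1,\qquad
 w_{k+1}-w_k=t_k(v_{k+1}-v_k)\asymp v_{k+1}^{1-\rho}-v_k^{1-\rho}.
\]
Summing shows that $w_k=\Theta(k^{(1-\rho)/(2+\rho)})=\Theta(k^{(p-2)/(2p-1)})$. It also shows that $w_k\leq c\,v_k^{1-\rho}$ for all $k$, where $c$ depends only on $p$. Therefore
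\[
 P(x_k)\leq w_k^p/v_k^{p-1}\leq c^pV^{-\rho}.
\]
For sufficiently large $V$, this is less than $1/4\leq T(x_k)$. Then $f_p=T$ near every iterate, so the sequence is also the trajectory of $f_p$. The claim follows from $d_k=(a_k^2+w_k^2)^{1/2}$.
\end{proof}

The exponent tends to $1/2$ as $p\to\infty$. Thus no single exponent below $1/2$ works for all semialgebraic problems in Theorem~\ref{thm:local}.

\section{Discussion}

The Hausdorff distance measures how far a near-optimal point can be from the optimal set, whereas a trajectory can visit only part of the sublevel set. Theorem~\ref{thm:local} accounts for the distance that the trajectory can travel. It contains the bound of \cite{dwork} and remains sharp when that bound is infinite. We do not reduce the worst-case radius for compact optimal sets, which is already attained by examples in \cite{dwork}.

The optimal set also restricts the directions of the steps, and this leads to three possibilities. For type I, which includes all planar problems, reducing the step size makes the asymptotic distance uniformly small. For type II, a trajectory may remain far from the optimal set, but once it is close it stays close. For type III, which first occurs in dimension three, the distance can diverge however small the step size is.

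The classification concerns the worst objective with a given optimal set. When a set of type III has interior points, all trajectories converge for small $\alpha G$, and escape is possible once $\alpha G$ exceeds the width. The exact transition between these regimes remains to be determined.

\end{document}
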